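# TIGHT BIT COMPLEXITY OF DETERMINISTIC FREQUENCY SUMMARIZATION OVER MANY SERVERS AT POLYNOMIALLY SMALL ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $k$ servers holds $n$ counts smaller than $M$. A centralized server must estimate every coordinate of a signed sum $x$ of these vectors to within $\epsilon\|x\|_1$, deterministically and on every input. For fixed $\alpha>0$, $n^{-1/2}\le\epsilon\le n^{-\alpha}$, $n^8\le M\le n^{O(1)}$ and $\log^3n\le k\le n$, the communication required is shown to be $\Theta(k\epsilon^{-2}\log k)$ bits. The upper bound uses one message per server and saves a factor of order $\log n/\log k$ over transmitting a linear sketch. The lower bound holds for nonlinear protocols with any number of rounds. It converts a protocol into a linear sketch, and needs only $O(\log^2 n)$ servers to do so.

## References Cited

[1] D. Woodruff, "Fast Distributed Database Frequency Summarization," US Patent 9,218,389, 2015.

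[2] J. Nelson, H. Nguyễn, D. Woodruff, "On Deterministic Sketching and Streaming for Sparse Recovery and Norm Estimation," arXiv:1206.5725.

[3] N. Alon, "Perturbed Identity Matrices Have High Rank: Proof and Applications," Combin. Probab. Comput. 18, 2009.

[4] S. Ganguly, "Lower Bounds on Frequency Estimation of Data Streams," CSR 2008.

[5] Y. Li, H. Nguyễn, D. Woodruff, "Turnstile Streaming Algorithms Might as Well Be Linear Sketches," STOC 2014.

[6] C. Jiang, Y. Liu, H. Yu, "Turnstile Streaming Algorithms Might (Still) as Well Be Linear Sketches, for Polynomial-Length Streams," 2026.

[7] K. Hosseini, S. Lovett, G. Yaroslavtsev, "Optimality of Linear Sketching under Modular Updates," arXiv:1809.09063.

[8] R. Jayaram, D. Woodruff, "Towards Optimal Moment Estimation in Streaming and Distributed Models," arXiv:1907.05816.

[9] J. Körner, K. Marton, "How to Encode the Modulo-Two Sum of Binary Sources," IEEE Trans. Inform. Theory 25, 1979.

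[10] P. Raghavan, "Probabilistic Construction of Deterministic Algorithms," J. Comput. System Sci. 37, 1988.

[11] D. Hua, A. Song, S. Tudose, "On Talagrand's Convexity Conjecture," arXiv:2605.10908.

[12] R. Eldan, D. Mikulincer, A. Zhai, "The CLT in High Dimensions: Quantitative Bounds via Martingale Embedding," Ann. Probab. 48, 2020.

[13] J. Tropp, "User-Friendly Tail Bounds for Sums of Random Matrices," Found. Comput. Math. 12, 2012.

[14] D. Palomar, S. Verdú, "Gradient of Mutual Information in Linear Vector Gaussian Channels," IEEE Trans. Inform. Theory 52, 2006.

[15] H. Jowhari, M. Sağlam, G. Tardos, "Tight Bounds for $L_p$ Samplers, Finding Duplicates in Streams, and Related Problems," PODS 2011.

[16] K. Hosseini, Z. Kelley, S. Lovett, "Improvements and Barriers on the Bogolyubov–Ruzsa Theorem," arXiv:2612.03344.

## BACKGROUND

In the scheme of [1], each of $k$ routers multiplies its vector of packet counts by a common matrix with $m=O(\epsilon^{-2}\log n)$ rows. A centralized server adds or subtracts the products and estimates all frequencies. The communication is $mk$ words. For polynomially small $\epsilon$, Reed–Solomon matrices reduce $m$ to $O(\epsilon^{-2})$ [2], and no matrix does better [3].

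This settles the number of rows, but not the cost of the distributed task. A router need not send a linear function of its counts, and it could receive feedback. The question addressed here is: **how many bits must each router send, and how does the answer depend on the number of routers?**

Earlier reductions to linear sketches concern streaming algorithms [4, 5, 6], or protocols with very many players. The closest is that of Hosseini, Lovett and Yaroslavtsev [7]. It covers randomized protocols, but it treats one-way communication and modular arithmetic, and it requires at least $10n$ players. In the setting of [1], this means more routers than IP addresses.

## SUMMARY

For polynomially small error and polynomially bounded counts, $O(\log k)$ bits per counter suffice in place of a full word. Each router rounds its counters at a constant number of scales and sends the results modulo $8k$.

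In the parameter range stated in the abstract, no deterministic protocol improves on this by more than a constant factor. The reason is geometric: a sum of polylogarithmically many difference sets of dense sets approximately contains a large ball in a subspace of small codimension.

## DETAILED DESCRIPTION

The protocol keeps the three phases of [1].

- **Monitoring phase.** Each router counts packets by destination.
- **Collection phase.** Each router computes a Reed–Solomon sketch. At each scale it rounds the counters so that the errors nearly cancel on the counters of every item. It transmits residues of the rounded values.
- **Aggregation phase.** The centralized server combines the residues and refines its estimates from the coarsest scale to the finest.

As an example, take $\epsilon=n^{-1/10}$, $M=n^8$ and $k=\lceil\log^3 n\rceil$. The cost per router is $O(n^{1/5}\log^2n)$ bits in [1] and $O(n^{1/5}\log n)$ bits in [2]. The optimum is $\Theta(n^{1/5}\log\log n)$ bits.

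### I. Application and Model

Server $i$ holds $x^i\in\{0,\dots,M-1\}^n$, and
$$x=x^1-x^2+x^3-x^4+\cdots.$$
For instance, $x$ may be the change in total traffic between two periods. The centralized server must output $x'$ with $\|x'-x\|_\infty\le\epsilon\|x\|_1$ on every input.

Let $D(n,k,\epsilon,M)$ be the least worst-case total number of bits in a deterministic protocol for this task. Any number of rounds is allowed, every party sees every message, and the output is a function of the transcript.

Let $m(n,\epsilon)$ be the least number of rows of a real linear sketch achieving the same guarantee on $\mathbb R^n$. It equals the least codimension of a subspace $V$ satisfying
$$\|v\|_\infty\le\epsilon\|v\|_1\qquad(v\in V).\tag{1}$$
Indeed, a decoder must output $0$ on the kernel of the sketch, so the kernel satisfies (1). Conversely, by Hahn–Banach, (1) gives for each $j$ a vector in $V^\perp$ within $\ell_\infty$ distance $\epsilon$ of $e_j$. These vectors form a linear decoder.

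They also form a matrix of rank at most $\operatorname{codim}V$ that is entrywise $\epsilon$-close to the identity. Alon's rank bound [3] therefore gives
$$m(n,\epsilon)=\Omega\!\left(\frac{\log n}{\epsilon^2\log(1/\epsilon)}\right)\qquad(n^{-1/2}\le\epsilon\le1/5).\tag{2}$$

Throughout, $\alpha\in(0,1/2]$ is fixed and $n$ is sufficiently large. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\log=\log_2$.

### II. Example Results

**Upper bound (Theorem 2).** For $n^{-1/2}\le\epsilon\le n^{-\alpha}$, $M\ge n$ and $k\ge2$,
$$D=O_\alpha\big(k\,\epsilon^{-2}\cdot\log\min(k,n)\cdot\log_nM\big).$$

**Lower bound (Theorem 6).** For $\epsilon\le1/10$, $M\ge n^8$ and $k\ge C\log^2n$, where $C$ is an absolute constant,
$$D=\Omega\big(k\,m(n,2\epsilon)\cdot\log\min(k/\log^2n,\,n)\cdot\log_nM\big).$$

Where both apply, they match for $k\ge\log^3n$ (Corollary 7). Some lower limit on $k$ is necessary, because for two servers the dependence on $1/\epsilon$ is linear (Theorem 8).

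These results are asymptotic, and the constants in the lower bound are large. The protocol of Theorem 2 runs in polynomial time, but neither the near-linear running time nor the tail guarantee of [1] is claimed for it. The lower bound does apply to that stronger guarantee.

### III. Example Implementation of the Algorithm

Let $d=\lceil1/\alpha\rceil$, and choose a prime $p\in[18d/\epsilon,\,36d/\epsilon]$. Since $p^d\ge n$, the items can be assigned distinct polynomials of degree at most $d$ over $\mathbb F_p$. Let $N_j\subset\mathbb F_p^2$ be the graph of the polynomial of item $j$. Let $A$ be the $p^2\times n$ matrix whose column $j$ is the indicator of $N_j$, as in [2].

Each $N_j$ has $p$ elements, and two of these sets share at most $d$. Hence, for a fixed item $j$,
$$(Ax)_r=x_j+\nu_r\quad(r\in N_j),\qquad \frac1p\sum_{r\in N_j}|\nu_r|\le\theta:=\frac{\epsilon\|x\|_1}{18}.\tag{3}$$

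Rounding a sketch to save bits appears in [8], and adding residues to recover a sum goes back to [9]. The point here is that averaging over $N_j$ gives precision polynomially finer than the rounding step. One residue per counter therefore serves a polynomially wide range of magnitudes.

**Lemma 1:** For every $y\in\mathbb Z^{p^2}$ and integer $\Delta\ge1$, there is $\rho\in\Delta\mathbb Z^{p^2}$ with $\|\rho-y\|_\infty<\Delta$ and
$$\Big|\frac1p\sum_{r\in N_j}(\rho_r-y_r)\Big|\le\Delta\sqrt{\frac{\ln 2n}{p}}\qquad\text{for all }j.$$
It can be found in deterministic polynomial time.

**Proof:** Round each coordinate independently and without bias to an adjacent multiple of $\Delta$. By Hoeffding's inequality, each of the $n$ inequalities fails with probability at most $2/(2n)^2$. A union bound gives existence, and the method of pessimistic estimators [10] gives the algorithm. ∎

**Theorem 2:** Suppose $n^{-1/2}\le\epsilon\le n^{-\alpha}$, $M\ge n$ and $k\ge2$. There is a deterministic polynomial-time protocol in which each server sends one message, depending only on its own input, of
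$$O_\alpha\big(\epsilon^{-2}\cdot\log\min(k,n)\cdot\log_nM\big)\text{ bits.}$$

**Proof:** If $k>\epsilon^{-1/4}$, server $i$ sends $Ax^i$ exactly, and the centralized server averages $(Ax)_r$ over $r\in N_j$. This is correct by (3). It costs $O_\alpha(\epsilon^{-2}\log M)$ bits per server, which is within the bound because $k>n^{\alpha/4}$.

Otherwise put
$$L=\Big\lfloor\frac1{2k}\sqrt{\frac p{\ln2n}}\Big\rfloor\ge n^{\alpha/5},\qquad \Delta_t=L^t\quad(0\le t\le t_0:=\lceil\log_L(kM)\rceil).$$
For each $t$, server $i$ applies Lemma 1 to $Ax^i$ with $\Delta=\Delta_t$, and sends $\rho/\Delta_t$ modulo $8k$. Since $t_0=O_\alpha(\log_nM)$, the message has the stated length.

At scale $\Delta=\Delta_t$, the centralized server learns $Ax+e$ modulo $8k\Delta$, where
$$\|e\|_\infty\le k\Delta,\qquad\Big|\frac1p\sum_{r\in N_j}e_r\Big|\le\frac{\Delta}{2L}\quad\text{for all }j.$$
At $t=0$ the error $e$ is zero.

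To estimate $x_j$, start with $\hat x=0$ and process $t=t_0,\dots,0$. For $r\in N_j$, let $u_r\in[-4k\Delta,4k\Delta)$ be congruent to $(Ax+e)_r-\hat x$ modulo $8k\Delta$. Average the $u_r$, clip the average to $[-\Delta,\Delta]$, and add it to $\hat x$.

Call step $t$ *good* if $|x_j-\hat x|\le\Delta_t$ when it begins. Step $t_0$ is good. In a good step, $b_r=x_j-\hat x+e_r$ satisfies $|b_r|\le2k\Delta$. There are two cases:

- If $|\nu_r|<2k\Delta$, then $u_r=b_r+\nu_r$.
- Otherwise $|u_r-b_r|\le6k\Delta\le3|\nu_r|$.

In both cases $|u_r-b_r|\le3|\nu_r|$. Clipping cannot increase the distance to $x_j-\hat x$. By (3), a good step therefore ends with error at most $3\theta+\Delta_t/(2L)$, and at most $3\theta$ if $t=0$.

If every step is good, the final error is at most $3\theta$. Otherwise let $t$ be the first step that is not good. Its initial error exceeds $\Delta_t$ and is at most $3\theta+\Delta_t/2$. So $\Delta_t$ and this error are both at most $6\theta$. Steps $t,\dots,0$ move $\hat x$ by at most $2\Delta_t\le12\theta$ in total. The final error is at most $18\theta=\epsilon\|x\|_1$. ∎

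### IV. Optimality of the Algorithm

As in [7], the proof fixes a popular transcript and studies sums of the resulting dense sets. The Fourier argument of [7] spends a number of summands linear in the dimension to make the sum mix. Here the summands are dependent. They are chosen to cancel a target vector, and the remainder is halved at each of $O(\log n)$ stages.

Let $N$ denote a standard Gaussian vector in $\mathbb R^n$. Call a random vector $Z$ **$a$-dominated** if $\mathbb Ef(Z)\le\mathbb Ef(aN)$ for every convex $f$. Such a vector is also $b$-dominated for $b\ge a$, and it satisfies $\mathbb E|Z|\le a\sqrt n$.

Two elementary facts are used.

- **(F1)** The sum of an $a$-dominated vector and a $b$-dominated vector is $(a+b)$-dominated, whatever their joint law. This follows from convexity.
- **(F2)** If $W_t$ is a Brownian motion and $A_t$ is predictable with $\|A_t\|\le a$, then $\int_0^1A_t\,dW_t$ is $a$-dominated. To see this, add $\int_0^1(a^2I-A_tA_t^T)^{1/2}dW'_t$ with $W'$ independent. The sum has the law of $aN$, and the added term has conditional mean zero, so Jensen's inequality applies.

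Three published results are also used. The first two come from the solution of Talagrand's convexity problem.

- **(F3)** [11, Theorem 1.1]. A $1$-dominated vector has the law of a sum of three standard Gaussian vectors, not necessarily independent.
- **(F4)** [11, Proposition 3.3, with Caffarelli's contraction theorem, stated there as Theorem 2.4]. Let $w$ be finitely supported and $a$-dominated for some $a<1$. For each value $y$ of $w$ there is a $1$-Lipschitz map $F_y:\mathbb R^n\to\mathbb R^n$ with $\mathbb EF_y(N)=y$, such that $F_w(N)$ is standard Gaussian when $N$ is independent of $w$.
- **(F5)** [13, Theorem 1.3]. Let $P_i$ be independent random symmetric $n\times n$ matrices with $0\preceq P_i\preceq I$. If $\sum a_i^2=1$ and every $a_i^2\le1/q$, then
$$\Pr\Big[\Big\|\sum a_i^2(P_i-\mathbb EP_i)\Big\|\ge t\Big]\le2n\,e^{-qt^2/8}.$$

Probability spaces are enlarged as needed to glue joint laws along a common marginal. Fix
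$$\tau=10^{-4},\qquad q=\lceil104\,\tau^{-2}\ln n\rceil.$$

The first lemma finds a difference of two Gaussian vectors inside the difference set of a dense set.

**Lemma 3:** Let $X\subseteq\{0,\dots,n^8-1\}^n$ have density $e^{-c}$, and let $Y=X+[0,1)^n$. Let $\xi$ be uniform on $Y$, and let $g$ be an independent standard Gaussian vector. For positive definite $\Sigma$, put
$$y=\xi+\Sigma^{1/2}g,\qquad H(\Sigma)=h(y)-h(\xi),\qquad T(\Sigma)=\operatorname{Cov}(\mathbb E[g\mid y]),$$
where $h$ is differential entropy in nats. Then:

(a) $0\le H(\Sigma)\le c+3$ whenever $\Sigma\preceq n^{12}I$.

(b) $H$ is differentiable, $T(\Sigma)=2\Sigma^{1/2}\,\nabla H(\Sigma)\,\Sigma^{1/2}$, and $0\preceq T(\Sigma)\preceq I$.

(c) There is a pair $(g,g')$ of standard Gaussian vectors with $\mathbb E[gg'^T]=T(\Sigma)$ and $\Sigma^{1/2}(g-g')\in Y-Y$ almost surely.

**Proof:** (a) Independent noise cannot decrease entropy, so $H\ge0$. For the upper bound, compare the law of each coordinate $y_j$ with the density
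$$\frac{\exp\big(-\operatorname{dist}(s,[0,n^8])/n^7\big)}{n^8+2n^7}.$$
The noise in that coordinate has standard deviation at most $n^6$. Gibbs' inequality gives
$$h(y_j)\le\ln(n^8+2n^7)+1/n\le8\ln n+3/n.$$
Sum over $j$ and subtract $h(\xi)=8n\ln n-c$.

(b) The gradient of the log-density of $y$ is $-\Sigma^{-1/2}\mathbb E[g\mid y]$. The Fisher information matrix of $y$ is therefore $\Sigma^{-1/2}T(\Sigma)\Sigma^{-1/2}$. By de Bruijn's identity in matrix form [14], $\nabla H(\Sigma)$ is half of this matrix. The law of total covariance gives $0\preceq T\preceq I$.

(c) Conditionally on $y$, draw an independent copy $(\xi',g')$ of $(\xi,g)$. Then $\Sigma^{1/2}(g-g')=\xi'-\xi$, and conditional independence gives $\mathbb E[gg'^T]=T(\Sigma)$. ∎

The second lemma shows that a batch of such differences can remove half the variance of a Gaussian vector. Its proof combines (F4) with the martingale method of [12].

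**Lemma 4:** Let $a_i>0$ be finitely many weights with $\sum a_i^2=1$ and $a_i^2\le1/q$. For each $i$, let $(g_i,g_i')$ be a pair of standard Gaussian vectors for which $T_i=\mathbb E[g_ig_i'^T]$ is symmetric positive semidefinite. Suppose $\sum a_i^2T_i\preceq\tau I$. Then the pairs can be coupled with standard Gaussian vectors $G,G'$ so that
$$G=\sum_i\frac{a_i}2(g_i-g_i')+\frac{G'}{\sqrt2}+Z+E,\tag{4}$$
where $Z$ is $2\sqrt\tau$-dominated and $\mathbb E|E|\le n^{-5}$.

**Proof:** Take the pairs to be independent. By (F1), $w_i=(g_i-g_i')/2$ is $1$-dominated. Its covariance is $(I-T_i)/2$.

Let $\tilde w_i$ be $1-\delta$ times the conditional expectation of $w_i$ with respect to a finite partition of its range. It is finitely supported and $(1-\delta)$-dominated. It tends to $w_i$ in $L^2$ as $\delta\to0$ and the partition is suitably refined. Choose these approximations so that
$$\mathbb E\Big|\sum a_i(\tilde w_i-w_i)\Big|\le\frac{n^{-5}}2,\qquad \|S-I/2\|\le\tau,\quad\text{where } S=I-\sum a_i^2\operatorname{Cov}\tilde w_i.\tag{5}$$

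Apply (F4) to each $\tilde w_i$, realizing its Gaussian input as $B^i_1$ for an independent Brownian motion $B^i$. This gives independent standard Gaussian vectors $G_i=F_{i,\tilde w_i}(B_1^i)$. By Itô's formula,
$$G_i=\tilde w_i+\int_0^1\Gamma_i(t)\,dB_t^i,$$
where $\Gamma_i(t)$ is the Jacobian at $B^i_t$ of the map $z\mapsto\mathbb E_NF_{i,\tilde w_i}(z+\sqrt{1-t}\,N)$. The processes $\Gamma_i$ are independent, and $\|\Gamma_i(t)\|\le1$.

The vector $G=\sum a_iG_i$ is standard Gaussian. Put
$$Q_t=\sum a_i^2\,\Gamma_i(t)\Gamma_i(t)^T,\qquad\bar Q_t=\mathbb EQ_t.$$
The martingale $\sum a_i\int\Gamma_i\,dB^i$ has quadratic variation $\int Q_t\,dt$. Hence, for some Brownian motion $W$,
$$G=\sum a_i\tilde w_i+\int_0^1\bar Q_t^{1/2}\,dW_t+\int_0^1\big(Q_t^{1/2}-\bar Q_t^{1/2}\big)\,dW_t.\tag{6}$$
Comparing covariances gives $\int_0^1\bar Q_t\,dt=S$.

The first integral in (6) has a deterministic integrand, so it equals $S^{1/2}G'$ for a standard Gaussian vector $G'$. For positive semidefinite matrices, $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$. By (5), the vector $(S^{1/2}-I/\sqrt2)G'$ is therefore $\sqrt\tau$-dominated.

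Split the second integral according to whether $\|Q_t-\bar Q_t\|\le\tau$. The part where this holds is $\sqrt\tau$-dominated, by the same matrix inequality and (F2). In the other part the integrand has norm at most $1$. By (F5) and the Itô isometry, that part has expected squared length at most $2n^2e^{-q\tau^2/8}\le2n^{-11}$.

Let $Z$ be the sum of the two dominated terms. Let $E$ be the remaining part of the integral plus $\sum a_i(\tilde w_i-w_i)$. Then (4) holds with the stated bounds. ∎

The next statement is the geometric core of the lower bound. Its first step is a Gaussian counterpart of the use of Chang's lemma in [7].

**Theorem 5:** Let $K\ge16q^2$, and put
$$\ell=\Big\lfloor\tfrac12\log\min\big(K/(4q^2),\,n\big)\Big\rfloor\ge1.$$
Let $X_1,\dots,X_K\subseteq\{0,\dots,n^8-1\}^n$ have densities $e^{-c_i}$, and let $\bar c$ be the average of the $c_i$. There are a subspace $V$ of codimension $O((\bar c+1)/\ell)$ and a set $\mathcal I$ of at most $n$ indices such that every $v\in V$ with $|v|\le n^5/2$ lies within Euclidean distance $3n^{3/2}$ of
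$$\sum_{i\in\mathcal I}(X_i-X_i).$$

**Proof:** Let $Y_i,H_i,T_i$ be as in Lemma 3, and let $\bar H,\bar T$ be the averages over all $K$ indices. Put
$$J=\lceil5\log n\rceil,\qquad U=2J+8+\ell,\qquad\lambda_u=\frac{2^{-u}}{4q\ell}\quad(0\le u<U).$$

*Step 1: the subspace.* Among positive definite $\Sigma\preceq n^{12}I$, minimize
$$\sum_{u<U}\bar H(\lambda_u\Sigma)-\frac{\tau\ell}8\ln\det\Sigma.$$
The function is continuous and tends to infinity as $\det\Sigma\to0$, so a minimizer $\Sigma$ exists.

For a unit vector $z$, the matrix $\Sigma-t\Sigma^{1/2}zz^T\Sigma^{1/2}$ is feasible for small $t\ge0$. By Lemma 3(b), the derivative of the objective at $t=0$ is
$$-\frac12\sum_{u<U}z^T\bar T(\lambda_u\Sigma)z+\frac{\tau\ell}8.$$
This is nonnegative for every $z$, so
$$\sum_{u<U}\bar T(\lambda_u\Sigma)\preceq\frac{\tau\ell}4I.\tag{7}$$

Comparing $\Sigma$ with $n^{12}I$ and using Lemma 3(a) gives
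$$\frac{\tau\ell}8\ln\det(n^{12}\Sigma^{-1})\le U(\bar c+3).$$
Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $n^{10}$. Every eigenvalue contributes nonnegatively to the logarithm, and each one below $n^{10}$ contributes at least $2\ln n$. Since $U=O(\log n)$,
$$\operatorname{codim}V\le\frac{4U(\bar c+3)}{\tau\ell\ln n}=O\Big(\frac{\bar c+1}\ell\Big).$$

*Step 2: the batches.* Form one batch for each triple $(j,b,s)$ with $0\le j<J$, $b\in\{1,2,3\}$ and $0\le s\le7$. For each $r=0,\dots,\ell-1$, the batch has $q2^r$ slots, with weight $a$ and scale $\lambda$ given by
$$a^2=\frac{2^{-r}}{q\ell},\qquad\lambda=\lambda_{2j+s+r}=2^{-2j-s}\,\frac{a^2}4.\tag{8}$$
In each batch, the squared weights sum to $1$ and are at most $1/q$. A batch has fewer than $q2^\ell$ slots. The total number of slots is at most
$$24Jq2^\ell\le2q^22^\ell\le\min(K/2,\,n).$$

The slots can be filled with distinct indices $i$ so that every batch satisfies
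$$\sum_{\text{slots}}a^2\,T_i(\lambda\Sigma)\preceq\tau I.\tag{9}$$
To see this, fill the batches one at a time. Give each slot an independent uniform index from those unused by earlier batches, of which there are at least $K/2$.

- An index repeats with probability at most $q^24^\ell/K\le1/4$.
- The expectation of the sum in (9) is at most $\frac2\ell\sum_{r<\ell}\bar T(\lambda_{2j+s+r}\Sigma)$, which by (7) is at most $\frac\tau2I$.
- By (F5), the sum deviates from its expectation by $\tau/2$ or more with probability at most $2ne^{-q\tau^2/32}<1/2$.

A valid choice therefore exists. Let $\mathcal I$ be the set of indices used.

Give each slot the pair $(g_i,g_i')$ from Lemma 3(c), applied to $X_i$ and $\lambda\Sigma$. By (9), Lemma 4 applies to every batch. By (8), the sum $W=\sum\frac{a_i}2(g_i-g_i')$ of batch $(j,b,s)$ satisfies
$$2^{-j-s/2}\,\Sigma^{1/2}W\in\sum_{i\text{ in the batch}}(Y_i-Y_i)\quad\text{almost surely.}\tag{10}$$

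*Step 3: cancellation.* Fix a nonzero $v\in V$ with $|v|\le n^5/2$, and put $z=\Sigma^{-1/2}v$. Then $|z|\le1/2$. Let $Z_0=\pm z$ with a uniform sign. In law, $Z_0$ is a multiple, by a factor less than $1$, of $\mathbb E[N\mid\operatorname{sign}\langle N,z\rangle]$, which has length $\sqrt{2/\pi}$. So $Z_0$ is $1$-dominated.

Suppose $Z_j$ is $2^{-j}$-dominated. By (F3), write
$$2^jZ_j=G_{1,0}+G_{2,0}+G_{3,0}$$
with standard Gaussian summands. For each $b$, apply Lemma 4 with the batches $(j,b,0),\dots,(j,b,7)$ in turn:
$$G_{b,s}=W_{b,s}+\frac{G_{b,s+1}}{\sqrt2}+Z_{b,s}+E_{b,s}.$$
Substituting gives
$$Z_j=\sum_{b,s}2^{-j-s/2}(W_{b,s}+E_{b,s})+Z_{j+1},$$
where
$$Z_{j+1}=2^{-j}\sum_b\Big(\frac{G_{b,8}}{16}+\sum_s2^{-s/2}Z_{b,s}\Big).$$
Now $\sum_s2^{-s/2}<4$ and $3(1/16+8\sqrt\tau)<1/2$. By (F1), $Z_{j+1}$ is $2^{-j-1}$-dominated, so the construction continues.

After $J$ stages, $Z_0=W^*+E^*+Z_J$, where $W^*$ and $E^*$ collect the $W$ terms and the $E$ terms. The batches are disjoint, so (10) gives $\Sigma^{1/2}W^*\in\sum_{i\in\mathcal I}(Y_i-Y_i)$ almost surely. Moreover,
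$$\mathbb E|E^*+Z_J|\le24n^{-5}+2^{-J}\sqrt n\le2n^{-9/2}.$$

Since $\|\Sigma^{1/2}\|\le n^6$, some outcome places $v$ or $-v$ within $2n^{3/2}$ of $\sum_{i\in\mathcal I}(Y_i-Y_i)$. This set is symmetric, so the sign is immaterial. Each point of $Y_i-Y_i$ is within $\sqrt n$ of $X_i-X_i$. As $|\mathcal I|\le n$, passing to the sets $X_i$ adds at most $n^{3/2}$. ∎

The factor $\ell$ is the source of the $\log k$ in the lower bound. More servers let a batch spread over more scales, so (7) need only control an average over $\ell$ consecutive scales.

**Theorem 6:** There is an absolute constant $C$ such that, for $0<\epsilon\le1/10$, $M\ge n^8$ and $k\ge C\log^2n$,
$$D(n,k,\epsilon,M)=\Omega\big(k\,m(n,2\epsilon)\cdot\log\min(k/\log^2n,\,n)\cdot\log_nM\big).$$

**Proof:** Consider a protocol using $D$ bits. Put $K=\lfloor k/2\rfloor$ and $P=\lfloor\frac18\log_nM\rfloor\ge1$. Restrict all counts to be below $n^{8P}$. If $k$ is odd, fix the last input to zero.

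Among the inputs $(a^1,a^1,\dots,a^K,a^K)$, take the most frequent transcript. These inputs have $x=0$, so the output on this transcript is $0$.

The set of all inputs producing the transcript is a product $R_1\times\dots\times R_{2K}$. Let $\hat X_i=R_{2i-1}\cap R_{2i}$. The densities of the $\hat X_i$ have product at least $2^{-D}$. Any choice of $a^i,b^i\in\hat X_i$ gives an input $(a^1,b^1,\dots,a^K,b^K)$ with the same transcript. Correctness implies
$$\|u\|_\infty\le\epsilon\|u\|_1\qquad\text{for all }u\in\sum_{i\le K}(\hat X_i-\hat X_i).\tag{11}$$

Write vectors coordinatewise in base $n^8$, so that each has $P$ digit vectors. For each $i$ and position $t$, fix the digits above position $t$ so as to maximize the number of digit vectors at position $t$ occurring in $\hat X_i$. Let $X_{i,t}$ be this set of digit vectors. Then $|\hat X_i|\le\prod_t|X_{i,t}|$. By averaging, there is a position $t$ at which the sets $X_i=X_{i,t}$ have $\bar c\le D/(KP)$.

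Apply Theorem 5 to these sets. Take $v\in V$ with $|v|=n^5/2$, and a point of $\sum_{i\in\mathcal I}(X_i-X_i)$ within $3n^{3/2}$ of it. Lift its digit vectors to members of the $\hat X_i$ having the fixed higher digits. In each difference the higher digits cancel, and the lower digits contribute less than $n^{8t}$ per coordinate. Use the zero difference for $i\notin\mathcal I$. This gives $u$ as in (11) with $|n^{-8t}u-v|\le4n^{3/2}$. Therefore
$$\|v\|_\infty\le\epsilon\|v\|_1+8n^2.$$

Since $\|v\|_\infty\ge n^{9/2}/2\ge16n^2$, it follows that $\|v\|_\infty\le2\epsilon\|v\|_1$. By homogeneity this holds on all of $V$. Hence
$$m(n,2\epsilon)\le\operatorname{codim}V=O\Big(\frac{D/(KP)+1}{\ell}\Big).$$

By (2), $m(n,2\epsilon)\ge m(n,1/5)=\Omega(\log n)$, so the additive $1$ is absorbed. Thus $D=\Omega(KP\ell\,m(n,2\epsilon))$. For $C$ large enough, $K\ge16q^2$ and $\ell=\Omega(\log\min(k/\log^2n,n))$. ∎

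For $n^{-1/2}\le\epsilon\le n^{-\alpha}$, (2) gives $m(n,2\epsilon)=\Omega(\epsilon^{-2})$. For $k\ge\log^3n$, one has $k/\log^2n\ge k^{1/3}$. Theorems 2 and 6 then match.

**Corollary 7:** Suppose $n^{-1/2}\le\epsilon\le n^{-\alpha}$, $M\ge n^8$ and $k\ge\log^3n$. Then
$$D(n,k,\epsilon,M)=\Theta_\alpha\big(k\,\epsilon^{-2}\cdot\log\min(k,n)\cdot\log_nM\big).$$

In this range, interaction saves at most a constant factor. Transmitting the exact Reed–Solomon sketch is optimal up to a constant factor precisely when $k=n^{\Omega(1)}$.

### V. Necessity of a Condition on the Number of Servers

Theorem 6 does not extend to $k=2$. The upper bound below uses Matérn's idea of discarding points that have a nearby competitor, and it is not computationally efficient. The lower bound uses geometrically weighted sparse vectors, as in [15].

**Theorem 8:** For $n^{-1/2}\le\epsilon\le1/10$ and $n\le M\le2^n$,
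$$D(n,2,\epsilon,M)=\Theta(\epsilon^{-1}\log n\log M).$$

**Proof:** Put $\eta=\epsilon/3$. Fix a power of two $s\le M$, and set
$$R=\frac{ns}{2\ln2n},\qquad R'=R+\frac{2s}\eta.$$
Let $B(R)$ be the $\ell_1$ ball of radius $R$, and let $Q=\{w\in B(R):\|w\|_\infty<s/2\}$. A given coordinate of a uniform point of $B(R)$ has magnitude at least $s/2$ with probability $(1-s/(2R))^n\le1/(2n)$. So $Q$ has at least half the volume of $B(R)$.

Sample a Poisson process in $\mathbb R^n$ of intensity $1/\operatorname{vol}B(R')$. Call $a$ *isolated* if $a+B(R')$ contains exactly one Poisson point and that point lies in $a+Q$. This has probability at least
$$\frac1{2e}(R/R')^n\ge\frac1{2e}(2n)^{-4/\eta}.$$
Two isolated points at $\ell_1$ distance at most $2s/\eta$ share their Poisson point. Their $\ell_\infty$ distance is therefore less than $s$.

By a union bound, some list of $O((2n)^{4/\eta}\,n\log M)$ samples isolates every $a\in\{0,\dots,M-1\}^n$ at least once. Label $a$ by the first sample that isolates it. Let $f(a)$ consist of these labels for all $s$. It has $O(\epsilon^{-1}\log n\log M)$ bits.

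Suppose $f(a)=f(a')$ and $a\ne a'$. Choose $s$ with $s\le\|a-a'\|_\infty<2s$. Then $\|a-a'\|_1>2s/\eta$, so $\|a-a'\|_\infty\le\eta\|a-a'\|_1$.

Server 1 sends $f(x^1)$. Server 2 picks $a'$ with $f(a')=f(x^1)$ minimizing $\|a'-x^2\|_1$. Then $\|a'-x^2\|_1\le\|x\|_1$, so $\|a'-x^1\|_\infty\le2\eta\|x\|_1$. Server 2 sends the $\lceil1/\eta\rceil$ entries of $a'-x^2$ of largest magnitude. Omitting the others adds at most $\eta\|x\|_1$ to the error, for a total of $\epsilon\|x\|_1$.

For the lower bound, put $t=\lfloor1/(5\epsilon)\rfloor$. Consider all vectors
$$\sum_{0\le j<\lfloor\log_4M\rfloor}4^j\,\mathbf 1_{S_j},\qquad |S_j|=t.$$
If two of them, $a$ and $a'$, have highest differing level $j$, then
$$\|a-a'\|_\infty\ge\tfrac23\,4^j,\qquad\|a-a'\|_1\le\tfrac83\,t\,4^j.$$
So $0$ is not a valid output on $(a,a')$, and the inputs $(a,a)$ must have distinct transcripts. This gives $D\ge\lfloor\log_4M\rfloor\log\binom nt=\Omega(\epsilon^{-1}\log n\log M)$. ∎

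The case of a constant number $k\ge3$ of servers remains open here. A version of Theorem 5 with boundedly many summands would be an analogue of the polynomial Bogolyubov conjecture; see [16].

## WHAT IS CLAIMED

For fixed $\alpha$, sufficiently large $n$, and deterministic protocols:

1. If $n^{-1/2}\le\epsilon\le n^{-\alpha}$, $M\ge n^8$ and $k\ge\log^3n$, the optimal communication is $\Theta_\alpha(k\epsilon^{-2}\log\min(k,n)\log_nM)$ bits. One polynomial-time message per server attains it.

2. If $\epsilon\le1/10$, $M\ge n^8$ and $k\ge C\log^2n$, every protocol using $D$ bits yields a linear sketch with error $2\epsilon$ and $O\big(D/(k\log\min(k/\log^2n,n)\log_nM)\big)$ rows.

3. If $k=2$, $n^{-1/2}\le\epsilon\le1/10$ and $n\le M\le2^n$, the optimal communication is $\Theta(\epsilon^{-1}\log n\log M)$ bits.
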